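# A NEARLY QUADRATIC LOWER BOUND FOR MULTIPLE SADDLE POINT SYSTEMS WITH SPECTRALLY EQUIVALENT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider block tridiagonal saddle point systems with $n$ blocks, of which dual-dual mixed formulations are the case $n=3$. Each Schur complement is assumed to have a spectrally equivalent preconditioner with constant $\kappa$. The conjugate gradient method for the squared preconditioned system then attains relative error $\varepsilon\le 1/4$ with $O(n^2\kappa\log(1/\varepsilon))$ multiplications by individual blocks. We prove that this is nearly optimal in the worst case. For every $\delta\in(0,1)$, and all $n$ and $\kappa$ above thresholds depending only on $\delta$, any algorithm that accesses the blocks only through such multiplications needs $c(\delta)\,n^{2-\delta}\kappa\log(1/\varepsilon)$ of them on some system of sufficiently large dimension. The bound covers adaptive and randomized algorithms, and holds even when all diagonal blocks but the first vanish.

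*2020 Mathematics Subject Classification.* 65F10, 65F08, 68Q17.

*Key words and phrases.* Multiple saddle point systems, dual-dual formulation, conjugate gradient method, matrix-vector complexity.

## 1. Introduction

Mixed formulations with several auxiliary unknowns, and optimality systems of control problems, give rise to symmetric block tridiagonal matrices whose Schur complements alternate in sign [3, 7, 14]. If the Schur complements can be inverted exactly, block elimination solves a system with $n$ blocks in $O(n)$ block operations. Usually, however, one only has spectrally equivalent preconditioners for them. In this paper we study what this weaker information costs as $n$ grows.

For two blocks, Bramble and Pasciak [4] turned the system into one that is positive definite in a special inner product, so that the conjugate gradient (CG) method applies; see [8] for a recent comparison of variants. Gatica and Heuer [7] treated dual-dual systems by carrying out this transformation twice. The constants of their first stage enter those of the second, which raises the question of how much must be lost with every further block.

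For general $n$, Sogn and Zulehner [14] showed that the exact block diagonal preconditioner gives a condition number of order $n$. Eigenvalue bounds, including inexact versions, are given in [2]. With equivalence constant $\kappa$, one obtains $O(n\kappa\log(1/\varepsilon))$ iterations of $O(n)$ block operations each. Pearson and Potschka [11] proposed a preconditioner whose performance does not depend on $n$ when it is applied exactly, and singled out the inexact case as much more difficult. One might hope that a preconditioner of this kind, or some nesting of inner iterations, retains a cost close to that of elimination.

We prove that this is impossible when $\kappa$ is a large constant. Let $\delta\in(0,1)$, $n\ge n_0(\delta)$, $\kappa\ge\kappa_0(\delta)$ and $\varepsilon\le1/4$. Then the optimal worst-case number of block operations, over systems of arbitrary dimension, lies between

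$$c_0(\delta)\,n^{2-\delta}\kappa\log(1/\varepsilon)\qquad\text{and}\qquad C\,n^{2}\kappa\log(1/\varepsilon). \tag{1.1}$$

The lower bound is our main result (Theorem 3.3). The algorithm may visit the blocks in any order, use random numbers, and perform all other computations for free. The hard systems have zero diagonal blocks after the first, as in [7]. Thus the simplest way of making CG applicable, squaring the block diagonally preconditioned matrix, is optimal in $\kappa$ and $\varepsilon$, and optimal in $n$ up to the factor $n^\delta$.

This is an asymptotic worst-case statement. Our thresholds are large, the hard matrices are not finite element matrices, and we do not decide whether the factor $n^\delta$ can be removed.

Lower bounds for products with a whole matrix go back to Nemirovsky and Yudin [10], and are now known for randomized algorithms [6, 13]. A count of such products cannot give more than order $n\kappa\log(1/\varepsilon)$ here, because that many suffice. Separate counts for individual operators are known for affinely constrained problems [12] and for finite sums [15]. From this literature we borrow two ideas: distributing the links of a chain among separately queried operators [15], and hiding a sparse matrix by random rotations [5, 13, 15]. We also use the classical Cayley transform between scattering and impedance matrices [1].

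The new ingredient is a recursive construction that keeps all Schur complements well conditioned at every depth. A signal passes of the order of $m$ times through a row of $m$ slots, and in each pass it crosses a smaller copy of the construction in a random slot. This multiplies the cost by about $m^2$ and the length by about $m\log m$. Repeated passes tend to worsen the conditioning at every level. We prevent this by afterwards merging signals that differ only in the slots last visited. Merging dilutes the bad directions by the factor $m$, but leaves the cost intact.

The paper is organized as follows. Section 2 fixes the cost model, recalls the upper bound, and transforms networks into saddle point systems (Theorem 2.3). In Section 3 we construct the networks, estimate their reflection operators, and prove Theorem 3.3. Subsection 3.4 gives the consequence for CG methods with special inner products, and shows that blocks of polynomial dimension suffice against deterministic algorithms.

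## 2. Transformation of networks into multiple saddle point systems

**2.1. The linear system.** Let $V_1,\dots,V_n$ be real Euclidean spaces, with norm $|\cdot|$. We consider

$$\mathcal Ax:=\begin{pmatrix}A_1&B_1^*&&\\ B_1&-A_2&\ddots&\\ &\ddots&\ddots&B_{n-1}^*\\ &&B_{n-1}&(-1)^{n-1}A_n\end{pmatrix}\begin{pmatrix}x_1\\x_2\\\vdots\\x_n\end{pmatrix}=f \tag{2.1}$$

under the following assumptions.

**(A1)** The $A_i$ are symmetric positive semidefinite, and the Schur complements $S_1:=A_1$, $S_{i+1}:=A_{i+1}+B_iS_i^{-1}B_i^*$ are positive definite.

**(A2)** The preconditioners $P_i$ are symmetric and satisfy $P_i\le S_i\le\kappa P_i$.

The system is *of dual type* if $A_i=0$ for $i\ge2$. We put $\mathcal P:=\operatorname{diag}(P_i)$ and $\|x\|_{\mathcal P}^2:=(\mathcal Px,x)$.

A *block operation* is the product of a vector with one of $A_i$, $B_i$, $B_i^*$, $P_i$, $P_i^{-1}$. An *algorithm* is given $n$, $\kappa$, $\varepsilon$, the dimensions and $f$, and learns about the matrices only through block operations. Its next operation and its result $\hat x$ are arbitrary measurable functions of these data, the previous answers and a random seed. It *succeeds* if $\|\hat x-x\|_{\mathcal P}\le\varepsilon\|x\|_{\mathcal P}$.

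**Lemma 2.1** ([14, Theorems 2.1 and 2.2 of the arXiv version]). *Let* (A1) *hold and $\mathcal S:=\operatorname{diag}(S_i)$. Every eigenvalue $\lambda$ of $\mathcal S^{-1}\mathcal A$ satisfies*

$$2\sin\frac{\pi}{4n+2}\le|\lambda|\le2\cos\frac{\pi}{2n+1}.$$

Under (A2), the singular values of $\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ therefore lie in $[2/(2n+1),2\kappa]$. Hence $(\mathcal P^{-1}\mathcal A)^2$ is symmetric positive definite with respect to $(\mathcal P\cdot,\cdot)$, with condition number at most $(2n+1)^2\kappa^2$. Apply CG in this inner product to $(\mathcal P^{-1}\mathcal A)^2y=\mathcal P^{-1}f$, and set $x^{(k)}:=\mathcal P^{-1}\mathcal Ay^{(k)}$. Then

$$\|x^{(k)}-x\|_{\mathcal P}\le2\exp\Big(-\frac{2k}{(2n+1)\kappa}\Big)\|x\|_{\mathcal P},$$

which gives the upper bound in (1.1).

**2.2. Reduction to a sparsity condition.** Consider a system of dual type with $A_1=I$, $P_i=pI$ and $f\ne0$, written in fixed orthonormal coordinates. For a sequence of block indices $i_1,\dots,i_T$, let $\Gamma_0$ be the support of $f$. Let $\Gamma_k$ consist of $\Gamma_{k-1}$ and all coordinates linked to $\Gamma_{k-1}$ by a nonzero entry of $B_{i_k}$, in either direction. We assume:

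**(A3)** For every sequence $i_1,\dots,i_T$, the solution satisfies $\sum_{\nu\notin\Gamma_T}x(\nu)^2\ge2\varepsilon^2|x|^2$.

For $d\ge1$ and orthogonal maps $O_i$ of $V_i\otimes\mathbb R^d$, the corresponding *rotated copy* of the system has the blocks $O_{i+1}(B_i\otimes I)O_i^*$ and the right-hand side $O_i(f_i\otimes e_1)$. Its first block is $I$ and its preconditioners are $pI$. It inherits (A1) and (A2), and its solution is $O_i(x_i\otimes e_1)$.

The next lemma adapts the argument of [5, 13] to several matrices.

**Lemma 2.2.** *Let* (A3) *hold and $d\ge20(T+n)\max_i\dim V_i$. Every algorithm using at most $T$ block operations succeeds with probability at most $1/10$ on some rotated copy.*

*Proof.* Choose the $O_i$ independently with Haar distribution. By averaging, it suffices to bound the success probability for a fixed seed. Only products with off-diagonal blocks give information.

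We reveal each $O_i$ on a growing subspace $X_i$, starting from the span of $f_i\otimes e_1$. Conditionally on what has been revealed, the restrictions $O_i:X_i^\perp\to(O_iX_i)^\perp$ are independent and Haar distributed. Evaluating $O_iw$ adds $w$ to $X_i$. Evaluating $O_i^*v$ either adds nothing or adds a uniformly distributed direction of $X_i^\perp$. This direction can be generated by projecting a fresh Gaussian vector $g\in V_i\otimes\mathbb R^d$ onto $X_i^\perp$, so that $X_i$ becomes $X_i+\mathbb Rg$.

A product consists of an evaluation of some $O_i^*$, a multiplication by an unrotated block, and an evaluation of $O_{i\pm1}$. At the end we also evaluate all $O_i^*\hat x_i$. Thus at most $T+n$ Gaussian vectors are used. Sample them in advance as matrices with $\max_i\dim V_i$ rows in $\mathbb R^d$, using as many rows as needed. Let $W\subset\mathbb R^d$ be the span of all these rows.

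The distribution of $W$ is rotation invariant and $\dim W\le d/20$. By Markov's inequality, $\operatorname{dist}(e_1,W)^2>1/2$ with probability at least $9/10$.

By induction, after $k$ products every element of $X_i$ has the form $\xi\otimes e_1+\omega$. Here $\omega\in V_i\otimes W$, and $\xi$ is supported in the set $\Gamma_k$ of the index sequence actually used. Hence, in unrotated coordinates, row $\nu$ of the result lies in $W$ whenever $\nu\notin\Gamma_T$. The corresponding row of the solution is $x(\nu)e_1$. By (A3), the squared error is at least $2\varepsilon^2|x|^2\operatorname{dist}(e_1,W)^2$. □

**2.3. Networks.** A *network* of length $\ell$ has *cuts* $0,\dots,\ell$ and *sites* $1,\dots,\ell$, with site $c$ between the cuts $c-1$ and $c$. Each cut holds finitely many *wires*, each of them forward or backward. We write $a_c$ and $b_c$ for vectors of values on the forward and backward wires of cut $c$.

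The ingoing values of site $c$ are $(a_{c-1},b_c)$, and its outgoing values are $(a_c,b_{c-1})$. The wires meeting a site are partitioned into *nodes*. Each node has a matrix of norm at most one that maps its ingoing values to its outgoing values. Together these matrices give the site equation

$$\begin{pmatrix}a_c\\b_{c-1}\end{pmatrix}=U_c\begin{pmatrix}a_{c-1}\\b_c\end{pmatrix}. \tag{2.2}$$

We require that there is no directed cycle, and that the cuts $0$ and $\ell$ hold only forward wires, called *inputs* and *outputs*. A *line* is a chain of wires joined by nodes with matrix $(1)$.

If $a_c=a$ is prescribed, the sites beyond cut $c$ determine the values $b_c=:R_ca$ and the output $o=a_\ell$. The *loss* of a node is the squared norm of its ingoing values minus that of its outgoing values. With $\Delta\ge0$ the total loss beyond the cut,

$$|a|^2=|R_ca|^2+|o|^2+\Delta. \tag{2.3}$$

Our assumption on the network is the following.

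**(A4)** There is $\rho<1$ that bounds the norms of all $R_c$, and of all the blocks of $U_c$ that map $a_{c-1}$ to $b_{c-1}$.

We first *complete* the network. Every node matrix $C$ that is not orthogonal is replaced by its orthogonal dilation [9]

$$\begin{pmatrix}C&(I-CC^*)^{1/2}\\(I-C^*C)^{1/2}&-C^*\end{pmatrix}.$$

The new ingoing wires are fed by backward lines from cut $\ell$, and the new outgoing wires continue as forward lines to cut $\ell$. We call these lines *auxiliary*. Under the condition $b_\ell=0$, the auxiliary backward lines carry zero. So the values on the original wires are unchanged, and the operators in (A4) are only extended by zero. All $U_c$ are now orthogonal.

Put $u_c:=(a_c,b_c)$ in the completed network, and define $E_c$ and $F_c$ by

$$E_cu_c+F_cu_{c-1}:=\begin{pmatrix}a_c\\b_{c-1}\end{pmatrix}-U_c\begin{pmatrix}a_{c-1}\\b_c\end{pmatrix}.$$

Introduce multipliers $\lambda_c$, indexed by the outgoing wires of site $c$. We obtain a system of dual type with $2\ell+1$ blocks:

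$$x=(u_\ell,\lambda_\ell,u_{\ell-1},\dots,\lambda_1,u_0),\qquad A_1=I,\qquad(B_1,\dots,B_{2\ell})=(E_\ell,F_\ell^*,\dots,E_1,F_1^*). \tag{2.4}$$

**Theorem 2.3.** *Let* (A4) *hold. Then the Schur complements of* (2.4) *satisfy*

$$\frac{(1-\rho)^3}{4}\,I\le S_i\le\frac4{1-\rho}\,I .$$

*For $f=(0,\dots,0,g)$, the solution is $u_c=(a_c,b_c)$, $\lambda_c=-(a_c,b_{c-1})$, where these values solve* (2.2) *with $a_0=g$ and $b_\ell=0$.*

*Proof.* Let $J(a,b):=(a,-b)$. If $v_{c-1},v_c$ satisfy (2.2) and $-\lambda_c$ is their vector of outgoing values, orthogonality of $U_c$ gives

$$E_c^*\lambda_c=-Jv_c,\qquad F_c^*\lambda_c=Jv_{c-1}. \tag{2.5}$$

Every $\lambda_c$ arises in this way. With $v_c=(a_c,b_c)$, we have $|a_{c-1}|\le|\lambda_c|$, and (A4) yields

$$|\lambda_c|\le|a_c|+|b_{c-1}|\le|a_c|+|b_c|+\rho|\lambda_c|\le\sqrt2\,|v_c|+\rho|\lambda_c|.$$

Since also $\|E_c\|\le\sqrt2$, it follows that

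$$\tfrac12(1-\rho)^2I\le E_cE_c^*\le2I. \tag{2.6}$$

Let $Z_c$ be the Schur complement belonging to $u_c$. The one belonging to $\lambda_c$ is $E_cZ_c^{-1}E_c^*$. We claim that

$$Z_c(I+H_c)=I-H_c,\qquad H_c:=\begin{pmatrix}0&R_c^*\\R_c&0\end{pmatrix}. \tag{2.7}$$

This holds for $c=\ell$. If it holds for all larger indices, the preceding Schur complements are positive definite by (A4) and (2.6), so $Z_c$ is defined.

Let $u$ and $v$ solve (2.2) beyond cut $c$, with $u_\ell=Jv_\ell$, and take the multipliers from $v$. By (2.5), all rows of the homogeneous system that precede the row of $u_c$ are satisfied. Therefore

$$Z_cu_c=F_{c+1}^*\lambda_{c+1}=Jv_c.$$

First take $u=v$ with $a_c=a$ and $b_\ell=0$. This gives $Z_c(a,R_ca)=(a,-R_ca)$.

Next, the map $(a_c,b_\ell)\mapsto(a_\ell,b_c)$ is orthogonal, because all $U_c$ are. Hence there is a solution $u$ with $a_\ell=0$ and $b_c=b$, and it has $a_c=R_c^*b$. Taking $v=-u$ gives $Z_c(R_c^*b,b)=(-R_c^*b,b)$. This proves (2.7).

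Since $\|H_c\|\le\rho$, the spectrum of $Z_c$ lies in $[(1-\rho)/2,\,2/(1-\rho)]$. Together with (2.6) this proves the bounds. The formula for the solution follows from (2.5) with $u=v$. □

## 3. Application to a hierarchy of networks

**3.1. The networks.** Fix integers $r\ge10$, $L\ge1$ and $h\ge1$. Put

$$m:=2^r,\qquad\gamma:=4/m,$$

and let $N$ be a positive multiple of $m$. We construct networks $\mathcal C_0,\dots,\mathcal C_L$ of lengths $\ell_j$. The outputs of each are divided into *successful* and *failed* ones.

*The network $\mathcal C_0$.* Let $K$ be the skew-symmetric tridiagonal matrix, indexed by $0,\dots,N$, with

$$K_{0,1}=\sqrt N,\qquad K_{k,k+1}=N-k\quad(1\le k<N).$$

Then $\|K\|\le2N$. For $v:=N^{-1/2}(e_1+\dots+e_N)$ one checks row by row that $K(e_0+v)=e_0-v$. Hence the orthogonal matrix $Q:=(I+K)^{-1}(I-K)$ maps $e_0$ to $v$.

The network $\mathcal C_0$ has length $3$ and only forward wires. It has one input, with number $0$, and wires numbered $0,\dots,N$ at each other cut. At site 1, wire $0$ continues the input, and every other wire starts with value zero at its own node, which has no ingoing wire. Site 2 is a single node with matrix $Q$. At site 3 each wire continues unchanged. The outputs with number greater than $N/m$ are successful.

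*Layout of $\mathcal C_{j+1}$.* Put $h_j:=1$ for $j<L-1$, $h_{L-1}:=h$, and

$$t:=1+h_jm/16.$$

The network consists of $r$ consecutive *sections* and one final site. Each section consists of a turning site, $m$ consecutive *slots* of $\ell_j$ sites, and a splitting site. Thus $\ell_{j+1}=r(m\ell_j+2)+1$, and

$$\ell_j\le3(2rm)^j. \tag{3.1}$$

*Tables.* A *table* has cells $(s,i)$, with row index $1\le s\le r$ and $1\le i\le t$. Each cell has a *letter* in $\{1,\dots,m\}$ and holds a wire of $\mathcal C_j$, its *entry*.

A row is *stopped*, with *last cell* $i$, if its cells before $i$ hold successful outputs, cell $i$ holds an output, and the later cells hold inputs. It is *complete* if all its cells hold successful outputs.

A table is *ready for $(s,i)$* if the rows before $s$ are stopped but not complete, the cells $(s,1),\dots,(s,i-1)$ hold successful outputs, and all other cells hold inputs.

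*Wiring.* Each wire of $\mathcal C_{j+1}$ carries a table, and different wires may carry the same one. There is one input for each table that is ready for $(1,1)$.

For each $(s,i)$ and each table ready for $(s,i)$, a separate forward line runs from the turning site of section $s$ to the slot given by the letter of cell $(s,i)$. Lines whose tables differ only in the entry of this cell feed the corresponding inputs of one copy of $\mathcal C_j$, placed in that slot. A wire of this copy carries the table in which that entry is replaced by the wire itself.

From each output of the copy, a line runs to the splitting site of the section. There are three cases.

1. If the output is failed, the line leaves the section.
2. If it is successful and $i<t$, the line enters a node with matrix $(\sqrt\gamma,\sqrt{1-\gamma})^T$. The first outgoing line leaves the section. The second runs backward to the turning site, where it becomes the forward line of the same table for $(s,i+1)$.
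3. If it is successful and $i=t$, row $s$ is complete, and the line runs directly to the final site.

In cases 1 and 2, a line leaving section $s<r$ becomes the line of its table for $(s+1,1)$. If $s=r$, it continues to the end and is a failed output.

At the final site, consider the lines whose tables have row $s$ complete. Group those that differ only in the letters of the last cells of rows $1,\dots,s$. Each group has $m^s$ lines and enters one *merging node of type $s$*, with matrix $m^{-s/2}(1,\dots,1)$. The outgoing wire is a successful output of type $s$. It carries the common table with these $s$ letters erased.

The network is acyclic, since the cells are processed in lexicographic order.

**3.2. Transmission and reflection.** The *regular input* of $\mathcal C_j$ is the unit vector with equal positive values on all inputs.

**Lemma 3.1.** *The regular input passes through $\mathcal C_j$ without loss, so that its squared output values form a probability distribution $\mu_j$. Let $\mu_j^+$ be $\mu_j$ conditioned on successful outputs.*

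(i) *The successful outputs have probability at least $1-1/m$ if $j<L$, and at least $2^{-h}$ if $j=L$.*

(ii) *Condition $\mu_{j+1}$ on success of type $s$. Then the letters and entries of the cells $(s,i)$, $i<t$, and of all cells in later rows, are independent. The letters are uniform, the entries in row $s$ have law $\mu_j^+$, and the entries in later rows are uniformly distributed inputs.*

*Proof.* The assertions on $\mathcal C_0$ follow from $Qe_0=v$.

Let $\varphi_j$ denote the wire values of $\mathcal C_j$ for the regular input. Following the order of the cells, we see that each copy of $\mathcal C_j$ in $\mathcal C_{j+1}$ receives a multiple of its regular input. The value on a wire before the final site is the product of $m^{-1/2}\varphi_j(\text{entry})$ over all cells, times the factors collected at splitting nodes. It does not depend on the letters. Thus every merging node receives a constant vector, and no loss occurs.

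By this product formula, $\mu_{j+1}$ is the law of the following experiment. Start from a uniform input table. Replace the entry of each processed cell by an independent sample from $\mu_j$, and leave the section with probability $\gamma$ at each splitting node. This proves (ii).

A row that is entered is completed with probability at least

$$(1-\gamma)^{t-1}(1-1/m)^t\ge\big[(1-4/m)^{m/16}(1-1/m)^{m/16+1}\big]^{h_j}\ge2^{-h_j}.$$

If $h_j=1$, the probability that no row is completed is therefore at most $2^{-r}=1/m$. This proves (i). □

The next estimate does not deteriorate with $j$. This is the purpose of the merging nodes.

**Lemma 3.2.** *Prescribe forward values $a$ at any cut of $\mathcal C_j$. Let $o_+$ and $o_-$ be the resulting successful and failed output vectors, and $\Delta$ the loss. Then*

$$|a|^2\le\frac m2|o_+|^2+\frac{m^2}8|o_-|^2+\frac{m^2}2\Delta. \tag{3.2}$$

*Consequently $\|R_c\|^2\le1-2/m^2$, and* (A4) *holds with $\rho=1-m^{-2}$.*

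*Proof.* If the cut has no backward wires, (3.2) follows from (2.3). This covers $\mathcal C_0$. For the induction step we may therefore assume that the cut of $\mathcal C_{j+1}$ belongs to slot $\beta$ of section $s$, possibly as one of its ends.

Split $a=(a',a'')$, where $a'$ contains the values on the copies of $\mathcal C_j$ in this slot. Let $y'=(y'_+,y'_-)$ and $y''$ be the values that these two parts produce on arrival at the splitting site. They lie on disjoint sets of wires. Let $z'$ and $z''$ be the corresponding forward values after that site. The backward lines from the splitting site cross the cut without further interaction. We have

$$|z'|^2\ge\gamma|y'_+|^2+|y'_-|^2,\qquad|z''|^2\ge\gamma|y''|^2.$$

Apply the induction hypothesis to each copy in slot $\beta$. The part $a''$ passes only through lines and entire copies, so $|a''|^2$ equals $|y''|^2$ plus the loss on the way. Since $m/2=\gamma m^2/8$ and $1/\gamma=m/4$, we obtain

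$$|a|^2\le\frac{m^2}8|z'|^2+\frac m4|z''|^2+\frac{m^2}2\Delta_1,$$

where $\Delta_1$ is the loss in section $s$ beyond the cut.

Call a wire beyond section $s$ *marked* if its row $s$ is stopped and the last cell of that row has letter $\beta$. The vector $z'$ consists exactly of the marked values at its cut. Later sections do not change row $s$, so no node in them joins marked and unmarked wires. Energy balance therefore holds for the two classes separately. If $\zeta'$ and $\zeta''$ are the marked and unmarked values arriving at the final site, then

$$|a|^2\le\frac{m^2}8|\zeta'|^2+\frac m4|\zeta''|^2+\frac{m^2}2\Delta_2, \tag{3.3}$$

where $\Delta_2$ is the loss between the cut and the final site.

The lines leading to failed outputs contribute at most $(m^2/8)|o_-|^2$ to (3.3).

Now consider a merging node with ingoing vector $\eta=(\eta',\eta'')$, output value $\omega$ and loss $\Delta_0$. The vector $\eta$ is the sum of a constant vector of norm $|\omega|$ and an orthogonal vector of squared norm $\Delta_0$. The fraction of marked ingoing wires is $1/m$ if the type of the node is at least $s$, and zero otherwise. Hence

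$$|\eta'|^2\le\frac2m\,\omega^2+2\Delta_0,\qquad|\eta''|^2\le\omega^2+\Delta_0.$$

The contribution of this node to (3.3) is at most

$$\Big(\frac m4+\frac m4\Big)\omega^2+\Big(\frac{m^2}4+\frac m4\Big)\Delta_0\le\frac m2\,\omega^2+\frac{m^2}2\Delta_0.$$

Summation over the merging nodes proves (3.2).

By (2.3) and (3.2), $|a|^2\le\frac{m^2}2(|a|^2-|R_ca|^2)$, which is the bound for $R_c$. Finally, only splitting nodes contribute to the block of $U_c$ in (A4). Its norm is therefore at most $\sqrt{1-\gamma}\le1-m^{-2}$. □

**3.3. The lower bound.** We can now state the main result.

**Theorem 3.3.** *For every $\delta\in(0,1)$ there are $n_0$, $\kappa_0$ and $c_0>0$ with the following property. Let $n\ge n_0$, $\kappa\ge\kappa_0$, $0<\varepsilon\le1/4$ and*

$$T:=\big\lfloor c_0\,n^{2-\delta}\kappa\log(1/\varepsilon)\big\rfloor.$$

*Then there are block dimensions for which every algorithm using at most $T$ block operations succeeds with probability at most $1/10$ on some system satisfying* (A1) *and* (A2).

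*This system is of dual type, with $A_1=I$ and $P_i=pI$ for a number $p$ depending only on $\delta$. The numbers $n_0$, $\kappa_0$ and $1/c_0$ are at most $(2/\delta)^{C/\delta}$, where $C$ is an absolute constant.*

For the proof we need to know how fast the support of a vector can spread through $\mathcal C_j$.

Two wires are *neighbours at site $c$* if they belong to the same node of that site. Within a copy of $\mathcal C_0$ we use a different rule: two of its wires meeting one of its sites are neighbours there if and only if their numbers differ by at most one.

A sequence of sites $q=(c_1,\dots,c_k)$ *leads* from a wire $w_0$ to a wire $w_k$ if there is a chain $w_0,\dots,w_k$ in which $w_{\tau-1}$ and $w_\tau$ are equal or are neighbours at site $c_\tau$. Define the integers

$$T_0:=\frac Nm,\qquad T_{j+1}:=\frac{t-1}4\cdot\frac{mT_j}4=\frac{h_jm^2}{256}\,T_j. \tag{3.4}$$

**Lemma 3.4.** *Let $q$ be a sequence of at most $T_j$ sites of $\mathcal C_j$.*

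(i) *With probability at most $1/4$, $q$ leads from a uniformly random input to some successful output.*

(ii) *With probability at most $1/4$, $q$ leads from a $\mu_j^+$-random output to some input.*

*Proof.* For $j=0$ both probabilities vanish, since the wire number would have to change by more than $T_0$. Assume the lemma for $j$, and fix a sequence $q$ for $\mathcal C_{j+1}$.

*Step 1: lists of tasks.* Fix a section. A *task* consists of a letter $\beta$ and a wire $w$ of $\mathcal C_j$. In a forward task $w$ is an input, and in a backward task it is a successful output. A segment of $q$ *solves* the task if its sites in slot $\beta$, regarded as sites of $\mathcal C_j$, lead from $w$ to a successful output or to an input, respectively.

Take $t-1$ independent tasks, each with a uniform letter and an independent wire distributed as in (i) or (ii). We claim that successive disjoint segments of $q$ solve them, in the given order, with probability at most $0.9^{\,t-1}$.

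By (3.4), we can cut $q$ into at most $(t-1)/4$ consecutive *phases* of length at most $mT_j/4$. In a given phase, at most $m/4$ slots occur more than $T_j$ times. By the induction hypothesis, that phase solves a random task with probability at most $1/4+1/4=1/2$.

Treat the tasks greedily, each with the shortest segment that starts just after the previous one. If any choice of segments works, then this one does. Call a task *quick* if it is solved within the phase in which its segment starts. Conditionally on the earlier tasks, this has probability at most $1/2$. The number $X$ of quick tasks therefore satisfies $\mathbb E\,2^X\le(3/2)^{t-1}$.

A solved task that is not quick advances the phase. So solving all tasks requires $X\ge3(t-1)/4$. The claim follows from Markov's inequality, since $(3/2)\,2^{-3/4}<0.9$.

*Step 2: changes of the table.* Along any chain in $\mathcal C_{j+1}$, the construction gives two rules.

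(a) The entry of cell $(s,i)$ changes only by a step between neighbours in a copy of $\mathcal C_j$. This copy lies in section $s$, in the slot given by the letter of the cell. During that step, the earlier cells of row $s$ hold successful outputs and the later ones hold inputs.

(b) Letters change only at merging nodes. A node of type $s$ affects only letters in earlier rows and the letter of cell $(s,t)$. On its wires, row $s$ is complete and all later rows hold inputs.

*Step 3: proof of* (i). Take a chain from an input to a successful output, and stop it when some row $s$ first becomes complete. By (b), no letter has changed.

Let $\tau_i$ be the first time at which cell $(s,i)$ holds a successful output, and put $\tau_0:=0$. By (a), this cell keeps its initial entry until time $\tau_{i-1}$. Hence the segment $(\tau_{i-1},\tau_i]$ solves the forward task given by the initial contents of the cell.

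Step 1 and a union bound over the rows give the probability bound

$$r\,0.9^{\,t-1}\le r\,0.9^{\,2^r/16}\le1/4.$$

*Step 4: proof of* (ii). Condition on the type $s$ of the starting output, and take a chain from it to an input. Stop the chain as soon as a row $s'>s$ is complete or cell $(s,1)$ holds an input. By (b), only merging nodes of type $s$ have been used until then. Thus the letters of the cells $(s,i)$, $i<t$, and of all later rows are unchanged.

In the first case, the argument of Step 3 shows that the first $t-1$ forward tasks of row $s'$ have been solved in order.

In the second case, let $\tau_i$ be the first time at which cell $(s,i)$ holds an input. By (a), all these times occur no later than the stopping time. Moreover, for $i<t$, cell $(s,i)$ keeps its initial entry until time $\tau_{i+1}$. Hence the backward tasks of the cells $(s,t-1),\dots,(s,1)$ have been solved in this order.

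Altogether there are at most $r$ lists of tasks. By Lemma 3.1(ii), Step 1 applies to each of them, and the probability is again at most $1/4$. □

*Proof of Theorem 3.3.* Let $r$ be the least positive integer with $2^{r\delta}\ge1024r^2$. Then $r\ge10$, $r=O(\delta^{-1}\log(2/\delta))$, and $m^2/256\ge(2rm)^{2-\delta}$. Put

$$n_0:=40rm^3,\qquad\kappa_0:=48m^9,\qquad c_0:=\frac1{4\kappa_0n_0^2},$$

$$N:=m\lfloor\kappa/\kappa_0\rfloor,\qquad h:=\lfloor2\log_2(1/\varepsilon)\rfloor-2.$$

Let $L\ge1$ be maximal with $20m^2(2rm)^L\le n$, so that $(2rm)^L>n/n_0$. Since $h\ge\frac12\log_2(1/\varepsilon)$, (3.4) gives

$$T_L=h\Big(\frac{m^2}{256}\Big)^L\Big\lfloor\frac\kappa{\kappa_0}\Big\rfloor\ge T.$$

By Lemma 2.2, it suffices to construct a system satisfying (A1)–(A3).

*The system.* We form a network of length $\ell:=\lfloor(n-1)/2\rfloor$. It has a single input, the *source*. Its first site is one node that maps the value $1$ to the regular input of $\mathcal C_L$. Then comes $\mathcal C_L$, and each of its outputs continues as a line to cut $\ell$. The reflection bounds of Lemma 3.2 hold for this network as well.

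Form (2.4) with $g=1$. If $n$ is even, append the scalar block $B_{n-1}=1$ and move the right-hand side $1$ to the new last row. Then $S_n=1$ and $x_n=-1$, and the other components of the solution are unchanged.

By Theorem 2.3, all Schur complements lie between $pI$ and $4m^2I$, where $p:=m^{-6}/4$.

*Making the copies of $\mathcal C_0$ sparse.* Put

$$G_1:=I+K/\sqrt{2N},\qquad G_2:=(I+K)G_1^{-1}.$$

In each copy of $\mathcal C_0$, substitute $a_1=G_1\tilde a_1$ and $a_2=G_1\tilde a_2$ at the two interior cuts. Multiply the equation $a_2-Qa_1=0$ of the middle site by $G_2$. It becomes

$$(I+K)\tilde a_2-(I-K)\tilde a_1=0.$$

The equations of all three sites are now tridiagonal in the wire number.

These changes define a block diagonal congruence $\mathcal A\mapsto D^*\mathcal AD$, which preserves $A_1$ and $f$. The new solution is $D^{-1}x$, and the new Schur complements are $D_i^*S_iD_i$. The squared singular values of $G_1$ and $G_2$ have the form

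$$1+\frac{\sigma^2}{2N}\qquad\text{and}\qquad\frac{1+\sigma^2}{1+\sigma^2/(2N)},\qquad0\le\sigma\le2N,$$

so they lie in $[1,3N]$. The new Schur complements therefore lie between $pI$ and $12m^2NI\le\kappa pI$. This proves (A1) and (A2). From now on, $x$ denotes the solution of the new system.

*The size of the solution.* Before the congruence, orthogonality of the sites gives $|a_c|^2-|b_c|^2=1$ at every cut. Since $b_c=R_ca_c$, Lemma 3.2 yields $|b_c|^2\le|a_c|^2\le m^2/2$. By Theorem 2.3, every block of the solution has squared norm at most $m^2$. Multiplication by $D^{-1}$ does not increase these norms.

Call the blocks $u_c,\lambda_c$ with $c>\ell_L+1$ the *tail*. Each tail block has norm one, and its squared coordinates form the distribution $\mu_L$ on the output lines. By (3.1), the number of other blocks is at most

$$2\ell_L+4\le7(2rm)^L\le\frac{7n}{20m^2}.$$

They contribute at most $0.35\,n$ to $|x|^2$, whereas the tail contributes at least $0.99\,n$. So the tail carries at least $\frac23|x|^2$.

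*Verification of* (A3). To each coordinate assign the wire that indexes it. If that wire is auxiliary, assign instead a fixed original wire of the node to which its line is attached. For even $n$, assign the source to the extra coordinate.

Each off-diagonal block belongs to a site, where we count the appended block as belonging to site 1. Its nonzero entries link only coordinates whose assigned wires are equal or are neighbours at that site. A sequence of $T$ block indices thus gives a sequence $q$ of sites that leads from the source to the wire of every coordinate in $\Gamma_T$.

Suppose that $q$ leads from the source to a wire on the line of a successful output $o$. Reverse the chain, contract each output line to its output, and stop at the first input of $\mathcal C_L$. This shows that the reversed sequence, restricted to the sites of $\mathcal C_L$, leads from $o$ to an input. By Lemma 3.4(ii), such outputs have $\mu_L^+$-measure at most $1/4$.

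Together with Lemma 3.1(i), this gives

$$\sum_{\nu\notin\Gamma_T}x(\nu)^2\ge\frac34\cdot2^{-h}\cdot\frac23\,|x|^2=2^{-h-1}|x|^2\ge2\varepsilon^2|x|^2.$$

Hence (A3) holds, and the proof is complete. □

**3.4. Conjugate gradient methods and dimension.** The first consequence concerns transformations of the kind introduced in [4, 7].

**Corollary 3.5.** *Let $\delta\in(0,1)$, $n\ge n_0$ and $\kappa\ge\kappa_0$. Suppose that every system of dual type satisfying* (A1) *and* (A2) *can be rewritten as $\mathcal Mx=\mathcal F$, with the same solution, in such a way that:*

(i) *$\mathcal M$ is symmetric in an inner product equivalent to $(\mathcal P\cdot,\cdot)$, and its spectrum lies in $[\Lambda_0,\Lambda_1]\subset(0,\infty)$. The interval and the equivalence constants depend only on $n$ and $\kappa$.*

(ii) *$\mathcal F$, and each product with $\mathcal M$, can be computed with at most $w$ block operations.*

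*Then*

$$w\sqrt{\Lambda_1/\Lambda_0}\ge2c_0\,n^{2-\delta}\kappa.$$

*Proof.* Chebyshev iteration succeeds with at most $\frac12w\sqrt{\Lambda_1/\Lambda_0}\,\log(1/\varepsilon)+O(1)$ block operations. The last term depends neither on $\varepsilon$ nor on the system. Apply Theorem 3.3 and let $\varepsilon\to0$. □

If a fixed number of sweeps over the blocks is used, then $w=O(n)$, and $\Lambda_1/\Lambda_0$ is at least of order $n^{2-2\delta}\kappa^2$. The squared system of subsection 2.1 attains $(2n+1)^2\kappa^2$.

The dimensions in the proof of Theorem 3.3 are very large. For deterministic algorithms this can be avoided.

**Corollary 3.6.** *With the parameters of Theorem 3.3, every deterministic algorithm using at most $T$ block operations fails on a system of dual type that satisfies* (A1) *and* (A2) *and has $\dim V_i=3(n-i+1)(T+5)$.*

*Proof.* Run the algorithm in these small dimensions, with $A_1=I$, $P_i=pI$, and a fixed unit right-hand side in the last block. Answer its queries from a rotated copy of the large system, with $d$ sufficiently large.

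For this purpose, maintain partial isometries from the small spaces into the large ones, starting by matching the right-hand sides. Extend them whenever a query, an answer or a component of the result introduces a new direction. This defines an algorithm for the large system, so it fails on some rotated copy.

For that copy, let $X_i$ be spanned by the right-hand side, queries, answers and result in block $i$, together with $x_i$, $B_{i-1}x_{i-1}$ and $B_i^*x_{i+1}$. Then $\dim X_i\le T+5$. Put $Y_i:=S_i^{1/2}$ and $C_i:=Y_{i+1}^{-1}B_iY_i^{-1}$, so that $C_iC_i^*=I$.

Choose a subspace $\hat X_i\supset X_i+Y_iX_i+Y_i^{-1}X_i$ of dimension $3(T+5)$. Define $\tilde V_n:=\hat X_n$ and $\tilde V_i:=\hat X_i\oplus\tilde V_{i+1}$. Let $\hat C_i:\hat X_i\to\hat X_{i+1}\subset\tilde V_{i+1}$ be the compression of $C_i$. Let $\tilde Y_i$ be the compression of $Y_i$ to $\hat X_i$, extended by the identity to $\tilde V_i$. Set

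$$\tilde C_i:=\big(\hat C_i,\ (I-\hat C_i\hat C_i^*)^{1/2}\big),\qquad\tilde B_i:=\tilde Y_{i+1}\tilde C_i\tilde Y_i.$$

Since $\tilde C_i\tilde C_i^*=I$ and $\tilde Y_1=I$, the system of dual type with first block $I$ and these off-diagonal blocks has the Schur complements $\tilde Y_i^2$. As $p\le1\le\kappa p$, it satisfies (A1) and (A2).

If $v\in X_i$ and $B_iv\in X_{i+1}$, then $\tilde B_iv=B_iv$ by the choice of the subspaces. If $z\in X_{i+1}$ and $B_i^*z\in X_i$, then $C_i^*Y_{i+1}z$ lies in $\hat X_i$ and has the same norm as $Y_{i+1}z$. The second component of $\tilde C_i^*Y_{i+1}z$ therefore vanishes, and $\tilde B_i^*z=B_i^*z$.

Thus the new system has the same solution and gives the same answers. Extend the partial isometries to identify the $\tilde V_i$ with the small spaces. On the resulting system the algorithm makes the same error, and so it fails. □
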